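# ASYMMETRIC LOSS FUNCTIONS CHARACTERIZE LOCAL ASYMPTOTIC NORMALITY AND EXPONENTIALITY

Claude

*Autonomous unpublished manuscript*

Takagi showed that, under local asymptotic normality, asymmetry of the loss function moves the optimal estimator by a nonrandom shift. We prove a converse for independent and identically distributed observations with a translation invariant limit experiment. If the optimal estimators for just two convex loss functions differ by a nonzero constant, the model is locally asymptotically normal or locally asymptotically exponential. No smoothness of the model and no particular rate of convergence are assumed. As a consequence, three minimax risk bounds suffice to decide whether the model is locally asymptotically normal.

*AMS 2020 subject classifications.* Primary 62F12, 62C20; secondary 62B15, 62E10.

*Key words and phrases.* Local asymptotic minimax risk bound, asymmetric loss function, Pitman estimator, infinitely divisible experiment.

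## 1. Introduction.

Under local asymptotic normality (LAN), the minimax theory of Hájek (1972) singles out one estimator for all symmetric loss functions. Takagi (1994) extended the theory to asymmetric loss functions. He found that an estimator attaining the bound must be asymptotically Hájek's estimator plus $\beta_0/\sqrt n$, where $\beta_0$ is a constant determined by the loss function and the Fisher information. An optimal estimator for one loss function can therefore be converted into an optimal estimator for another by adding a constant. We ask in which models such a conversion is possible.

It is possible under local asymptotic exponentiality (LAE), where the limit experiment is a shifted exponential variable [see Ibragimov and Has'minskii (1981) and Hirano and Porter (2003)]. In the mixed normal case the shift depends on the random information [Bhattacharya and Basu (2006)]. Singular models give many other limit experiments. Their general structure was studied by Strasser (1985) and Janssen, Milbrodt and Strasser (1985), and the translation invariant ones with independent increments were described by Gushchin, Kordzakhia and Novikov (2018). The closest characterizations known to us concern location families with a one-dimensional sufficient statistic [Dynkin (1951), Ferguson (1962) and Pfanzagl (1972)]. Sufficiency fixes the whole shape of the likelihood, which amounts to requiring the conversion for all loss functions at once. A single pair of loss functions fixes only one number attached to the likelihood.

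In this paper we show that this one number is enough. If the conversion works, with a nonzero constant, for any one pair of convex loss functions satisfying a mild integrability condition, then the model is LAN or LAE (Theorem 4.1). The idea is that a fixed gap between two optimal estimators prevents the posterior distribution from ever being very narrow, and very few limit experiments have that property. For linear loss functions, we find that one credible interval of nonrandom length forces the limiting posterior to be normal or exponential. For LINEX loss functions, we obtain a necessary and sufficient condition for LAN in terms of three risk bounds.

Section 2 gives the setting, and Section 3 the lemmas. The main theorem is proved in Section 4 and applied to linear and LINEX loss functions in Section 5. The Appendix gives sufficient conditions for the assumptions.

## 2. Notation and assumptions.

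Let $X_1,\dots,X_n$ be independent with common distribution $P(\cdot,\theta)$, where $\theta$ ranges over an open interval $\Theta$. Fix $t\in\Theta$ and a sequence $r_n\to\infty$. Write $P_{n,h}$ for the joint distribution when $\theta=t+h/r_n$.

For an experiment $(P_h:h\in\mathbb R)$, points $H=(h_1,\dots,h_k)$ and positive weights $w_i$ with sum 1, put
$$\varphi_w(H)=-\log\int\prod_i(dP_{h_i})^{w_i}.$$
Experiments are equivalent when these functions agree, and they converge weakly when these functions converge. The functions add under products of experiments. We refer to Le Cam (1986) for this theory. The norm of a measure is its total variation, and $c,C$ denote positive constants.

**ASSUMPTION A.**

(A1) The experiments $(P_{n,h})$ converge weakly to an experiment $\mathcal E=(P_h:h\in\mathbb R)$ in which the $P_h$ are not all equal.

(A2) $\|P_{n,h_n}-P_{n,h}\|\to0$ whenever $h_n\to h$.

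(A3) For every $x$, the experiment $(P_{x+h}:h\in\mathbb R)$ is equivalent to $\mathcal E$.

**DEFINITION 2.1.** The model is *LAN* if $\mathcal E$ is equivalent to observing a $N(h,\gamma^{-2})$ variable, for some $\gamma>0$. It is *LAE* if $\mathcal E$ is equivalent to observing $h+\xi/\lambda$, where $\xi$ is standard exponential and $\lambda\ne0$.

By (A2), $h\mapsto P_h$ is continuous in norm. Hence $\mathcal E$ has jointly measurable densities with respect to some probability measure. We write $Z(h)$ for the resulting likelihood function, and "almost surely" means under every $P_h$. Lemma 3.2 will show that the posterior density $\pi=Z/\int Z\,dh$ exists almost surely.

We shall use the following fact without further comment. By the strong law of large numbers and Fubini's theorem, an integral in $h$ of a measurable process is almost everywhere a limit of averages along a fixed sequence of points. One sequence serves for any two given processes. Thus identities between finite-dimensional laws extend to functions of countably many values and integrals. In particular, the law of $\pi$ is the same in equivalent experiments, and its law under $P_h$ is the translate of its law under $P_0$.

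A *loss function* is a finite convex function $\ell$ with $\ell(0)=0$ and $\ell(z)>0$ for $z\neq0$. Put
$$g_\ell(z)=\int\ell(z-h)\pi(h)\,dh,\qquad R(\ell)=E_0\inf_z g_\ell(z).$$
The minimizers of $g_\ell$ are the Pitman estimates. Under LAN, $R(\ell)$ is the bound in Theorem 4.1 of Takagi (1994).

**DEFINITION 2.2.** A sequence of possibly randomized estimators $T_n$ *attains the bound* for $\ell$ if
$$\sup_{a>0}\ \sup_{h}\ \limsup_{n\to\infty}E_{n,h}\{\ell[r_n(T_n-t)-h]\wedge a\}\le R(\ell).\tag{2.1}$$

Lemma 3.3 shows that the left side is never smaller than $R(\ell)$. Requirement (2.1) is a weak one. It holds in particular if
$$\lim_{\delta\to0}\limsup_{n\to\infty}\sup_{|\theta-t|<\delta}E_\theta\,\ell[r_n(T_n-\theta)]\le R(\ell).$$

**ASSUMPTION B.** For some $\kappa>1$, the loss function $z\mapsto\ell(\kappa z)$ has a finite bound $R$.

We show in the Appendix that Assumption B always holds for loss functions of polynomial growth. We also show that (A3) holds at almost every $t$ when (A1) and (A2) hold throughout a continuous model. In a location family it holds at every $t$.

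Finally, given loss functions $\ell_1,\ell_2$ and a number $b$, we say that a function $Z\ge0$ has *property* $(S_b)$ if there is a $z$ such that
$$z\text{ minimizes }\int\ell_1(\cdot-h)Z(h)\,dh\quad\text{and}\quad z+b\text{ minimizes }\int\ell_2(\cdot-h)Z(h)\,dh .$$

## 3. Preliminary lemmas.

Assumption A is in force throughout. The first three lemmas adapt known arguments. The scaling in Lemma 3.1 is due to Strasser (1985), and Lemma 3.2 follows Le Cam's construction of tests. For the minimax role of Pitman estimates in Lemma 3.3, see Strasser (1982).

**LEMMA 3.1.** *There exist $\alpha\in(0,2]$, a continuous curve $\eta(h)$ in a Hilbert space, a $\sigma$-finite measure space $(\mathcal Y,\nu)$ and a measurable function $j(h)=j(h,y)\ge0$ with the following properties.*

(a) *For $s>0$, let $\mathcal E_s$ consist of a standard Gaussian observation with mean $\sqrt s\,\eta(h)$ and an independent Poisson process with intensity $s\,j(h)\,d\nu$. Then $\mathcal E_s$ is equivalent to $(P_{s^{1/\alpha}h}:h\in\mathbb R)$.*

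(b) *Let $\Phi\geq0$ be a Borel function of countably many values and integrals of $j$. Suppose that it is positively homogeneous of degree 1 in $j$ and vanishes when $j$ is constant. Then*
$$\int\Phi\big(j(x+a\,\cdot)\big)\,d\nu=a^\alpha\int\Phi(j)\,d\nu,\qquad x\in\mathbb R,\ a>0.\tag{3.1}$$

(c) *With $u=\sqrt j$, there are constants $c_0,c_1\ge0$, not both zero, such that*
$$\|\eta(h)-\eta(h')\|^2=c_0|h-h'|^\alpha,\qquad\int\{u(h)-u(h')\}^2d\nu=c_1|h-h'|^\alpha.\tag{3.2}$$

PROOF. Let $\varphi^n$ and $\varphi$ belong to $(P_{n,h})$ and $\mathcal E$, respectively. By (A2), $\varphi^n(H_n)\to\varphi(H)$ whenever $H_n\to H$. For every positive integer $m$,
$$\varphi^{mn}(H)=m\,\varphi^n(r_nH/r_{mn}).$$
If $0$ or $\infty$ were a limit point of $r_n/r_{mn}$, this identity would give $\varphi\equiv0$. Hence $\varphi=m\varphi(a\,\cdot)$ for some $a>0$. It follows that for each rational $s>0$ there is an $a(s)$ with $\varphi(a(s)\,\cdot)=s\varphi$.

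An identity $\varphi(a\,\cdot)=s\varphi$ with $a<1\le s$ would give $\varphi\equiv0$ on iteration. It is also impossible with $a=1\neq s$, since by continuity $\varphi$ takes a value in $(0,\infty)$. Thus $a(s)$ is unique, multiplicative and strictly increasing, so $a(s)=s^{1/\alpha}$ for some $\alpha>0$. By continuity, $\varphi(a\,\cdot)=a^\alpha\varphi$ for all $a>0$. In particular, $\varphi$ is finite and $\mathcal E$ is infinitely divisible.

We now use Le Cam's representation theorem [Le Cam (1986), Chapter 9; Janssen, Milbrodt and Strasser (1985)]. An infinitely divisible experiment with finite $\varphi$ is equivalent to the product of a Gaussian and a Poisson experiment, that is,
$$\varphi_w(H)=\frac14\sum_{i,l}w_iw_l\|\eta(h_i)-\eta(h_l)\|^2+\int\Big\{\sum_iw_ij(h_i)-\prod_ij(h_i)^{w_i}\Big\}d\nu.\tag{3.3}$$
Moreover, $\varphi$ determines the distances $\|\eta(h)-\eta(h')\|$ and the Lévy measures. The latter means that it determines $\int\Phi(j)\,d\nu$ for each $\Phi$ as in (b) that depends on finitely many values.

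Apply this theorem to rational $h$, and extend $\eta(h)$ and $u(h)-u(0)\in L^2(\nu)$ to real $h$ by continuity. Then (a) holds. Since $(P_{x+ah})$ is equivalent to $\mathcal E_{a^\alpha}$, the uniqueness statement gives (b) and (c). The triangle inequality in (3.2) gives $\alpha\le2$. □

**LEMMA 3.2.** *For each $s>0$ there are statistics $0\le W_k\le1$, $k\geq 0$, in $\mathcal E_s$ such that*
$$E_0(1-W_k)\le Ce^{-c2^{k\alpha}},\qquad E_hW_k\le Ce^{-c|h|^\alpha}\quad\text{for }|h|\ge2^k .$$
*Furthermore, $0<\int Z\,dh<\infty$ almost surely.*

PROOF. By (3.2), $P_h\ne P_0$ for $h\neq0$. By compactness there are finitely many events $A_i$ and an $\varepsilon>0$ with $\max_i|P_h(A_i)-P_0(A_i)|\ge2\varepsilon$ for $1\le|h|\le2$. Given $N$ copies of $\mathcal E$, reject $h=0$ if the frequency of some $A_i$ differs from $P_0(A_i)$ by more than $\varepsilon$. By Hoeffding's inequality, both errors are at most $Ce^{-cN}$.

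Equivalent dominated experiments have the same power functions. Lemma 3.1(a) therefore yields tests $\phi_k$ in $\mathcal E_s$ of $0$ against $2^k\le|h|\le2^{k+1}$, with errors at most $Ce^{-c2^{k\alpha}}$. Take $W_k=\prod_{l\ge k}(1-\phi_l)$.

Now let $s=1$. Since $\int E_hW_k\,dh<\infty$, the integral $\int Z\,dh$ is finite almost surely on $\{W_k>0\}$. Hence it is finite under $P_0$, and by (A3) under every $P_h$. The event $\int Z\,dh=0$ is $P_h$-null for almost every $h$, and so for every $h$. □

**LEMMA 3.3.** *The left side of (2.1) is at least $R(\ell)$. If $T_n$ attains a finite bound for $\ell_1$ and $T_n+b/r_n$ attains a finite bound for $\ell_2$, then $Z$ has property $(S_b)$ almost surely.*

PROOF. Along a subsequence, the laws of $r_n(T_n-t)$ under $P_{n,h}$ converge on $[-\infty,\infty]$ for all rational $h$, and by (A2) for all $h$. By the asymptotic representation theorem [van der Vaart (1998), Theorem 9.3], the limits are the laws of a randomized statistic $T$ in $\mathcal E$. By monotone convergence, $\sup_hE_h\ell(T-h)$ is at most the left side of (2.1).

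Let $L\ge0$ be convex with $L(\pm\infty)=\infty$. Put $m_a=\inf_z g_{L\wedge a}(z)$ and $p_N=\int_{-N}^N\pi\,dh$. Then
$$\int_{-N}^N\{L(T-h)\wedge a\}\pi(h)\,dh\ge\{m_a-a(1-p_N)\}^+\ge p_N\{m_a-a(1-p_N)\}.$$
Multiplying by $\int Z\,dh$ and integrating over the sample space, we obtain
$$\int_{-N}^NE_hL(T-h)\,dh\ge\int_{-N}^NE_h\{m_a-a(1-p_N)\}\,dh .$$
By (A3), the right side is $2NE_0m_a+o(N)$. The functions $g_{L\wedge a}$ are continuous on the compact set $[-\infty,\infty]$ and increase with $a$, so $m_a\uparrow\inf g_L$. Hence $\sup_hE_hL(T-h)\ge R(L)$, which proves the first assertion.

For the second, take $L(z)=\ell_1(z)+\ell_2(z+b)$. We get $R(L)\le R(\ell_1)+R(\ell_2)$. But $\inf g_L\ge\inf g_{\ell_1}+\inf g_{\ell_2}$, so equality holds here almost surely. Any minimizer of $g_L$ then verifies $(S_b)$. □

For measurable $D\subset\mathcal Y$, put $m_D(h)=\int_Dj(h)\,d\nu$. We call $D$ *small* if
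$$\int m_D(h)(1+|h|)^{-1-\alpha}\,dh<\infty.\tag{3.4}$$
Measurable subsets and finite unions of small sets are small.

**LEMMA 3.4.** *Up to a null set, $\mathcal Y$ is a countable union of small sets. If $D$ is small, then $m_D$ is continuous and $m_D(h)=o(|h|^\alpha)$ as $|h|\to\infty$.*

PROOF. For $k\in\mathbb Z$ let
$$V_k=2^{-k}\int_{|h|\le2^k}\{u(h)-u(0)\}^2dh .$$
By (3.2), $\int V_k\,d\nu=2^{k\alpha}\int V_0\,d\nu<\infty$. Thus $V_k\to0$ almost everywhere as $k\to-\infty$.

Fix $\varepsilon>0$. Let $D_l$ be the set where $j(0)>0$ and $l$ is the least integer with $V_l>\varepsilon j(0)$. These sets are disjoint. Applying (3.1) to $\Phi=V_01_{D_{l-k}}$ with $a=2^k$, we find
$$\int_{D_l}\sum_k2^{-k\alpha}V_k\,d\nu=\sum_k\int_{D_{l-k}}V_0\,d\nu\le\int V_0\,d\nu<\infty .$$
Almost every point with $j(0)>0$ either lies in some $D_l$ for some rational $\varepsilon$, or has all $V_k=0$. Hence $\sum_k2^{-k\alpha}V_k<\infty$ almost everywhere on $\{j(0)>0\}$. Since $j(h)\le2j(0)+2\{u(h)-u(0)\}^2$, it follows that
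$$\int j(h)(1+|h|)^{-1-\alpha}dh<\infty$$
almost everywhere on that set. The same argument applies with any rational point in place of $0$. On the set where $j$ vanishes at all rational points, the integral is zero almost everywhere by (3.2). The first assertion now follows from $\sigma$-finiteness.

By (3.2),
$$|m_D(h)^{1/2}-m_D(h')^{1/2}|\le c_1^{1/2}|h-h'|^{\alpha/2}.$$
This gives continuity. It also shows that if $m_D(h)\ge\varepsilon|h|^\alpha$, then $m_D\ge\varepsilon|h|^\alpha/4$ on an interval about $h$ of length proportional to $|h|$. By (3.4), this cannot happen for arbitrarily large $|h|$. □

The next lemma turns property $(S_b)$ into a linear inequality for $j$.

**LEMMA 3.5.** *Let $\ell_1,\ell_2$ satisfy Assumption B, and let $Z$ have property $(S_b)$ almost surely, with $b\ne0$. Then there is a finite signed measure $\sigma\ne0$ on $\mathbb R$, with $\sigma(\mathbb R)=0$ and $\int|h|^\alpha\,d|\sigma|<\infty$, such that*
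$$\int\eta\,d\sigma=0,\qquad\int j\,d\sigma\ge0\quad\nu\text{-a.e.},\qquad\int\Big(\int j\,d\sigma\Big)d\nu<\infty .$$

PROOF. Take one $\kappa>1$ for both loss functions. If $1\le\kappa'<\kappa$ and $z,z_0$ are fixed, then $\ell_i(z-\kappa'h)\le\ell_i(\kappa(z_0-h))$ for large $|h|$. So Assumption B implies that almost surely
$$\int\ell_i(z-\kappa'h)Z(h)\,dh<\infty\qquad\text{for all }z\text{ and all }1\le\kappa'<\kappa.\tag{3.5}$$

Put $\Lambda(h)=\ell_1(-h)+\ell_2(-h)$. Choose $\varepsilon,\delta>0$ so that $\ell_i(\pm b/2-h)-\ell_i(-h)\ge\varepsilon$ for $|h|\le\delta$ and $i=1,2$. Then almost surely
$$\varepsilon\int_{|h|\le\delta}Z\,dh\le\int_{|h|>\delta}\Lambda Z\,dh.\tag{3.6}$$
Indeed, if (3.6) fails, then $g_{\ell_i}(\pm b/2)>g_{\ell_i}(0)$. By convexity, all minimizers of both functions then lie in $(-|b|/2,|b|/2)$, contrary to $(S_b)$. Since (3.6) is linear in $Z$, it remains true with $E_hW$ in place of $Z(h)$, for any statistic $W\ge0$.

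Choose $s\in(0,1/2)$ with $(1-2s)^{-1/\alpha}<\kappa$, and realize $\mathcal E$ as the product of $\mathcal E_{1-2s}$, $\mathcal E_s$ and $\mathcal E_s$. We take for $W$ a product of three statistics, one from each factor.

In the first factor, the likelihood $Z_1$ satisfies $\int\Lambda Z_1\,dh<\infty$ almost surely, by (3.5) and Lemma 3.1(a). For large $N$, the indicator of $\{\int\Lambda Z_1\,dh\le N\}$ has a continuous expectation $\beta_1(h)$, with $\beta_1(0)>0$ and $\int\Lambda\beta_1\,dh\le N$.

In the second factor, Lemma 3.2 gives a statistic with a continuous expectation $\beta_2(h)\le Ce^{-c|h|^\alpha}$ such that $\beta_2(0)>0$.

For the third factor, let $\mathcal T$ be the set of functions
$$\psi(h)=\langle v,\eta(h)\rangle+s\int f\,j(h)\,d\nu,$$
where $v$ is any vector and $f\ge-1$ is bounded and vanishes off a small set. The set $\mathcal T$ is convex. Its elements are continuous and $o(|h|^\alpha)$, by (3.2) and Lemma 3.4. Each $e^{\psi(h)}$ is the expectation of a nonnegative statistic, namely the exponential of an affine function of the Gaussian observation, multiplied by $\prod\{1+f(y)\}$ over the Poisson points.

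Thus (3.6) holds for $\beta_1\beta_2e^\psi$. Let $\mu_0$ be the uniform distribution on a closed interval about $0$, contained in $(-\delta,\delta)$, on which $\beta_1\beta_2>0$. Apply Jensen's inequality on the left of (3.6), and the bounds for $\beta_1,\beta_2$ on the right. We obtain a constant $C_0$, independent of $\psi$, such that
$$\max_{|h|\ge\delta}F_\psi(h)\ge0,\qquad\text{where }F_\psi(h)=\psi(h)-\int\psi\,d\mu_0-c|h|^\alpha+C_0.\tag{3.7}$$

Let $K_\psi$ be the set of probability measures $\mu$ on $\{|h|\ge\delta\}$ with $\int F_\psi\,d\mu\ge0$. It is weakly compact, since $F_\psi$ is continuous and tends to $-\infty$. Given $\psi_1,\dots,\psi_k$, all the $F_{\psi_i}$ are negative outside one compact set, and (3.7) holds for all their convex combinations. The minimax theorem on that compact set shows that $\bigcap_iK_{\psi_i}\neq\emptyset$. Hence some $\mu$ belongs to every $K_\psi$.

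Put $\sigma=\mu-\mu_0$, which is nonzero. Taking $\psi=0$ shows that $\mu$ has a finite moment of order $\alpha$. For every $\psi\in\mathcal T$ we have $\int\psi\,d\sigma\ge-C_0$. Varying $v$ gives the first displayed conclusion. Taking $f=N1_D$ with $D$ small and $N\to\infty$ gives the second. Taking $f=-1_D$ and letting $D$ increase to $\mathcal Y$ gives the third. □

**LEMMA 3.6.** *Suppose that $\alpha<2$ and that a measure $\sigma$ as in Lemma 3.5 exists. Then $c_0=0$ and $\alpha=1$. Moreover, either $j(h)\ge j(h')$ almost everywhere for all $h<h'$, or $j(h)\le j(h')$ almost everywhere for all $h<h'$.*

PROOF. Write $\hat\sigma$ for the Fourier transform. Since $|h|^\alpha$ is a positive multiple of $\int(1-\cos hx)|x|^{-1-\alpha}dx$, (3.2) gives
$$0=\Big\|\int\eta\,d\sigma\Big\|^2=-\frac{c_0}2\iint|h-h'|^\alpha\,d\sigma\,d\sigma=Cc_0\int|\hat\sigma(x)|^2|x|^{-1-\alpha}dx .$$
Hence $c_0=0$ and $c_1>0$. In particular, $m_D$ is nonconstant for some small $D$.

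Let $\mathcal M$ be the convolution algebra of finite signed measures with a finite absolute moment of order $\alpha$. We identify densities with measures. For $\tau\in\mathcal M$, let $\tau_a$ be its image under $h\mapsto ah$, and put
$$\tau[j]=\int j\,d\tau,\qquad\|\tau\|_\nu=\int|\tau[j]|\,d\nu,\qquad I(\tau)=\int\tau[j]\,d\nu .$$
By Lemma 3.4, $\tau[j]$ converges absolutely almost everywhere. If $\tau(\mathbb R)=0$, $\|\tau\|_\nu<\infty$ and $\rho\in\mathcal M$, then (3.1) and Fubini's theorem give
$$\|\tau_a\|_\nu=a^\alpha\|\tau\|_\nu,\qquad\|\rho*\tau\|_\nu\le\|\rho\|\,\|\tau\|_\nu,\qquad I(\rho*\tau)=\rho(\mathbb R)I(\tau).\tag{3.8}$$
By hypothesis, $I(\sigma)=\|\sigma\|_\nu<\infty$.

*Step 1.* Let $\mathcal S_0$ be the class of real Schwartz functions whose Fourier transforms have compact support not containing $0$. We show that $\|\omega\|_\nu<\infty$ for $\omega\in\mathcal S_0$, and that $I(\sigma)>0$.

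The function $|\hat\sigma|$ is even and not identically zero, and it vanishes at $0$. By compactness there are finitely many $a_k>0$ such that $\sum_k|\hat\sigma(a_kx)|^2>0$ on the support of $\hat\omega$. This sum is the transform of an element of the ideal generated by the $\sigma_{a_k}$.

We use Wiener's local lemma for the algebra $L^1((1+|h|)^\alpha dh)$ [Reiter and Stegeman (2000), Chapter 1]. It states that if the transform of an element has no zero on a compact set, then its reciprocal agrees on that set with the transform of another element. Apply it after convolving with a normal density. We obtain $\omega=\sum_k\rho_k*\sigma_{a_k}$ with $\rho_k\in\mathcal M$. By (3.8),
$$\|\omega\|_\nu\le C_\omega I(\sigma)<\infty.$$

If $I(\sigma)$ were zero, then for each small $D$ the function $m_D$ would annihilate $\mathcal S_0$, and so be a polynomial. Being nonnegative and $o(h^2)$, it would be constant. This is a contradiction.

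*Step 2.* Put $d(a)=\int_{|h|\le a}h\,d\sigma$. We show that
$$\int_1^\infty a^{\alpha-2}|d(a)|\,da=\infty.\tag{3.9}$$
Suppose that the integral is finite. For a Schwartz function $f$ and $p\in\{0,\alpha\}$, Taylor's formula gives
$$\int\big|f(x-v)-f(x)+vf'(x)1_{\{|v|\le1\}}\big|(1+|x|)^p\,dx\le C\min(|v|^p,v^2).$$
Setting $v=h/a$ and using $\sigma(\mathbb R)=0$, we get
$$\int|\sigma_{1/a}*f|(1+|x|)^p\,dx\le C\frac{|d(a)|}a+C\int\min\big(|h/a|^p,|h/a|^2\big)\,d|\sigma|.\tag{3.10}$$

Let $\chi$ be a real Schwartz function whose transform has compact support and equals 1 near $0$. Then $\omega=(h\chi)'$ belongs to $\mathcal S_0$, and
$$\chi-\chi_A=\int_1^A\omega_a\,\frac{da}a .$$
Choose $\tilde\omega\in\mathcal S_0$ with $\omega=\tilde\omega*\omega$. By (3.8),
$$\|\sigma*\omega_a\|_\nu\le a^\alpha\|\sigma_{1/a}*\tilde\omega\|\,\|\omega\|_\nu .$$
Hence (3.10) with $p=0$ yields
$$\int_1^\infty\|\sigma*\omega_a\|_\nu\frac{da}a\le C\int_1^\infty a^{\alpha-2}|d(a)|\,da+C\int|h|^\alpha d|\sigma|<\infty .$$
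Also $I(\sigma*\omega_a)=0$ by (3.8). Therefore $(\sigma*\chi)[j]-(\sigma*\chi_A)[j]$ converges in $L^1(\nu)$, as $A\to\infty$, to a function with integral zero.

Now let $D$ be small. Since $m_D(h)\le C(1+|h|)^\alpha$, (3.10) with $p=\alpha$ gives, for $A\geq1$,
$$\int_D|(\sigma*\chi_A)[j]|\,d\nu\le CA^{\alpha-1}|d(A)|+C\int\min\big(|h|^\alpha,A^{\alpha-2}h^2\big)\,d|\sigma| .$$
The second term tends to zero by dominated convergence. The first tends to zero along some sequence $A\to\infty$, because the integral in (3.9) was supposed finite. Thus the limit in $L^1(\nu)$ is $(\sigma*\chi)[j]$. It follows that $I(\sigma)=I(\sigma*\chi)=0$, contrary to Step 1. This proves (3.9).

*Step 3.* If $\alpha<1$, the integral in (3.9) is at most $(1-\alpha)^{-1}\int|h|^\alpha d|\sigma|$. Hence $\alpha\ge1$.

Let $D$ be small, and let $M$ be the convolution of $m_D$ with a smooth probability density of compact support. Fix $x$ and put
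$$Q(v)=M(x+v)-M(x)-vM'(x)1_{\{|v|\le1\}} .$$
Then $|Q(v)|\le C\min(v^2,|v|^\alpha)$, and $\int|Q(v)||v|^{-1-\alpha}dv<\infty$ by (3.4). Applying (3.1) to the positive and negative parts of $\sigma[j]$ shows that $\int M(x+h/a)\,d\sigma$ lies between $0$ and $a^{-\alpha}I(\sigma)$. That is,
$$0\le M'(x)\frac{d(a)}a+\int Q(h/a)\,d\sigma\le a^{-\alpha}I(\sigma).\tag{3.11}$$

Suppose that $\alpha>1$, and choose $M$ and $x$ with $M'(x)\ne0$. Then (3.11) gives $d(a)=O(a^{1-\alpha})$, so $\int h\,d\sigma=0$. Consequently $|d(a)|\le\int_{|h|>a}|h|\,d|\sigma|$, and the integral in (3.9) is at most $(\alpha-1)^{-1}\int|h|^\alpha d|\sigma|$. This contradiction shows that $\alpha=1$.

By (3.9), at least one of the integrals $\int_1^\infty d^\pm(a)\,da/a$ diverges, where $d^+$ and $d^-$ are the positive and negative parts of $d$. Suppose that the one with $d^-$ does. If $M'(x)>0$, then (3.11) gives
$$M'(x)\int_1^\infty d^-(a)\frac{da}a\le\int_1^\infty\!\!\int|Q(h/a)|\,d|\sigma|\,da\le\int|h|\,d|\sigma|\int\frac{|Q(v)|}{v^2}\,dv<\infty,$$
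which is impossible. So every $M$ is nonincreasing, and hence so is $m_D$ for every small $D$. This is the first alternative of the lemma. Divergence of the integral with $d^+$ gives the second in the same way. □

## 4. Main theorem.

**THEOREM 4.1.** *Under Assumption A, the following statements are equivalent.*

(i) *There are loss functions $\ell_1,\ell_2$ satisfying Assumption B, a constant $b\ne0$ and estimators $T_n$ such that $T_n$ attains the bound for $\ell_1$ and $T_n+b/r_n$ attains the bound for $\ell_2$.*

(ii) *There are loss functions $\ell_1,\ell_2$ satisfying Assumption B and a constant $b\ne0$ such that $Z$ has property $(S_b)$ almost surely.*

(iii) *The model is LAN or LAE.*

(iv) *There is one sequence $T_n$ such that, for every loss function $\ell$ with $R(\ell)<\infty$, the sequence $T_n+\beta_\ell/r_n$ attains the bound for some constant $\beta_\ell$.*

PROOF. Lemma 3.3 shows that (i) implies (ii). We prove that (ii) implies (iii).

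First let $\alpha=2$. By (3.2), the curve $u(h)-u(0)$ in $L^2(\nu)$ is a straight line, so $u(h)=u(0)+h\{u(1)-u(0)\}$ almost everywhere. Since $u(h)\ge0$ for every integer $h$, we get $c_1=0$. By (3.3), the model is LAN with $\gamma^2=c_0$.

Now let $\alpha<2$. By Lemmas 3.5 and 3.6, $\alpha=1$, there is no Gaussian part, and $j$ is monotone. Reflecting the parameter and the loss functions if necessary, we may assume that $j$ is nonincreasing. Interchanging the loss functions if necessary, we may assume that $b>0$.

For $h<h'<h''$, (3.2) with $\alpha=1$ gives
$$\int\{u(h)-u(h')\}\{u(h')-u(h'')\}\,d\nu=0 .$$
Both factors are nonnegative. So, for almost every $y$, the function $j(\cdot,y)$ takes at most two values on the rationals. Points at which it is constant do not contribute to (3.3) and may be discarded. By the continuity in (3.2), we may thus take
$$j=K\,J_{x,q},\qquad J_{x,q}(h)=1_{\{h<x\}}+q\,1_{\{h\ge x\}},\tag{4.1}$$
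where $K>0$, $x\in\mathbb R$ and $q\in[0,1)$ are functions of $y$.

We note next that $P_{h'}\ll P_h$ for $h<h'$. Indeed, in (3.3) for $\varphi_{(w,1-w)}(h,h')$, the integrand is at most $\{u(h)-u(h')\}^2$. It tends to zero as $w\downarrow0$, because $j(h')\le j(h)$. Hence
$$P_{h'}\{Z(h)>0\}=\lim_{w\downarrow0}e^{-\varphi_{(w,1-w)}(h,h')}=1.$$
By Fubini's theorem, almost surely the set $\{h:Z(h)>0\}$ agrees up to a Lebesgue null set with an interval $(-\infty,\zeta)$, where $\zeta\le\infty$.

We claim that $q=0$ almost everywhere. Suppose not. Mecke's formula for the Poisson process $\Pi$ [Last and Penrose (2018), Theorem 4.1] states that, for $F\geq0$,
$$E_h\sum_{y\in\Pi}F(\Pi,y)=\int E_hF(\Pi+\delta_y,y)\,j(h,y)\,\nu(dy).$$
It shows that, for almost every $y$ with $q(y)>0$, the configuration $\Pi+\delta_y$ almost surely avoids any given null event and has likelihood proportional to $Z(h)j(h,y)$. Hence there are $x$ and $q\in(0,1)$ such that $ZJ_{x,q}$ has property $(S_b)$ almost surely. By (A3), this holds for the same $q$ and every $x$.

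Fix a realization $Z$ that satisfies (3.5), is positive exactly on $(-\infty,\zeta)$ up to a null set, and is such that $ZJ_{x,q}$ has property $(S_b)$ for all rational $x$. Put
$$G_i(z,x)=\int\ell_i'(z-h)Z(h)J_{x,q}(h)\,dh,\qquad z\in\mathbb R,\quad x\in[-\infty,\infty].$$
By (3.5), convexity and dominated convergence, $G_i$ is continuous. It is the derivative in $z$ of the corresponding unnormalized posterior risk. Since $\ell_i'$ is nondecreasing and has the sign of its argument, $G_i$ is strictly increasing in $z$ for $z<\zeta$ and positive for $z\ge\zeta$.

The posterior risk therefore has a unique minimizer $z_i(x)<\zeta$, which is the zero of $G_i(\cdot,x)$. The function $z_i$ is continuous on $[-\infty,\infty]$, and hence bounded. Property $(S_b)$ and continuity give
$$z_2(x)=z_1(x)+b\qquad\text{for all }x.\tag{4.2}$$

By the intermediate value theorem there is an $x$ with $x=z_1(x)+b/2$. Put $x'=x+b/4$, so that $z_1(x)<x<x'<z_2(x)<\zeta$. Then
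$$G_i(z_i(x),x')=(1-q)\int_x^{x'}\ell_i'(z_i(x)-h)Z(h)\,dh$$
is negative for $i=1$ and positive for $i=2$. Thus $z_1(x')>z_1(x)$ and $z_2(x')<z_2(x)$, contrary to (4.2). This proves the claim.

With $q=0$, (3.2) says that the image of $K\,d\nu$ under $y\mapsto x(y)$ is $c_1$ times Lebesgue measure. So (3.3) becomes
$$\varphi_w(H)=c_1\Big(\max_ih_i-\sum_iw_ih_i\Big).$$
This is the function $\varphi$ of the experiment in which $h+\xi/c_1$ is observed. The model is LAE, and (iii) is proved.

Assume (iii). Then $\mathcal E$ consists of one observation $X$ with density $f(x-h)$, where $f$ is normal or exponential. We have $g_\ell(X+\beta)=\int\ell(\beta+x)f(x)\,dx$. If $\beta_\ell$ minimizes this integral, then $X+\beta_\ell$ has constant risk $R(\ell)$.

On finite parameter sets, weak convergence of experiments is convergence in Le Cam's distance. A diagonal argument therefore gives randomized statistics $S_n$ whose laws under $P_{n,h}$ converge in norm to the law of $X$ under $P_h$ for all rational $h$. By (A2), the same holds for all $h$. Then $T_n=t+S_n/r_n$ satisfies (iv).

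Finally, assume (iv). Apply it to the loss functions $(1-p)z^++pz^-$ for two different values of $p\in(0,1)$. They satisfy Assumption B by Lemma A.1. Their Pitman estimates are the solutions of $\int_{-\infty}^z\pi\,dh=p$, so $(S_0)$ is impossible. By Lemma 3.3, the two constants $\beta_\ell$ differ, and (i) follows. □

**REMARK 4.2.** The condition $b\ne0$ cannot be removed. In the uniform location family, with $r_n=n$, the density $\pi$ is uniform on a random interval. The midpoint is a Pitman estimate for every symmetric loss function, although the model is neither LAN nor LAE. Thus agreement among all symmetric loss functions does not identify the model, whereas one nonzero shift does.

**REMARK 4.3.** The theorem does not extend to triangular arrays. Take $n$ independent gamma variables with shape $1/n$ and scale $e^h$. The logarithm of their sum is sufficient and is distributed as $h+\log\xi$. All Pitman estimates are shifts of this statistic, but the experiment is neither normal nor exponential.

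## 5. Examples.

We apply the theorem to the two families for which Takagi (1994) computed the bound. Assumption A remains in force.

**5.1. Linear loss function.** For $\ell(z)=(1-p)z^++pz^-$, the $p$th quantile $Q_p$ of $\pi$ is a Pitman estimate. Assumption B holds by Lemma A.1. Since $Q_p<Q_{p'}$ for $p<p'$, the condition $b\neq0$ is automatic. We obtain the following result.

**COROLLARY 5.1.** *Suppose that, for one pair $0<p<p'<1$, the credible interval $[Q_p,Q_{p'}]$ has nonrandom length. Then the model is LAN or LAE. In particular, $\pi$ is a random translate of a fixed normal or exponential density.*

**5.2. LINEX loss function.** Fix $c>0$. Consider a LINEX loss function, its mirror image and their average:
$$\ell_\pm(z)=e^{\pm cz}\mp cz-1,\qquad\bar\ell(z)=\cosh cz-1 .$$

**COROLLARY 5.2.** *Let $\ell_+$ and $\ell_-$ satisfy Assumption B. Then*
$$R(\ell_+)+R(\ell_-)\le2\log\{1+R(\bar\ell)\},\tag{5.1}$$
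*with equality if and only if the model is LAN or LAE. The model is LAN if and only if*
$$R(\ell_+)=R(\ell_-)=\log\{1+R(\bar\ell)\},$$
*and the common value is then $c^2/(2\gamma^2)$.*

PROOF. Put $M_\pm=\int e^{\pm ch}\pi(h)\,dh$. The Pitman estimates for $\ell_+$ and $\ell_-$ are $-c^{-1}\log M_-$ and $c^{-1}\log M_+$. They differ by $\Delta=c^{-1}\log(M_+M_-)$, which is positive by the Cauchy–Schwarz inequality. Direct minimization gives
$$\min g_{\ell_+}+\min g_{\ell_-}=c\Delta,\qquad1+\min g_{\bar\ell}=(M_+M_-)^{1/2}=e^{c\Delta/2}.$$
So (5.1) is Jensen's inequality, and equality holds exactly when $\Delta$ is constant. By Theorem 4.1, this forces LAN or LAE. Conversely, $\Delta$ is constant in those two cases, since $\pi$ has a fixed shape.

Under LAN, $R(\ell_\pm)=c^2/(2\gamma^2)$. Under LAE, Assumption B gives $c<|\lambda|$, and
$$R(\ell_\pm)=-\log(1\mp c/\lambda)\mp c/\lambda.$$
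These two numbers are unequal. □

Thus, if these three bounds have the values found by Hájek and Takagi under LAN, the model must be LAN.

## APPENDIX

We give sufficient conditions for Assumption B and for (A3). The first proof follows the method of Ibragimov and Has'minskii (1981), Chapter I.

**LEMMA A.1.** *Under Assumption A, a loss function satisfies Assumption B if $\log\ell(z)=o(|z|^\alpha)$ as $|z|\to\infty$. This includes all loss functions of polynomial growth and, when $\alpha>1$, all LINEX loss functions.*

PROOF. By (3.2) and (3.3), $\|P_h-P_0\|\le C|h|^{\alpha/2}$. Markov's inequality gives
$$P_0\Big\{\int_0^\delta\frac{Z(h)}{Z(0)}\,dh<\frac\delta2\Big\}\le\frac2\delta\int_0^\delta\|P_h-P_0\|\,dh\le C\delta^{\alpha/2}.$$
With $W_k$ from Lemma 3.2, it follows that
$$E_0\int_{|h|>2^k}\pi\,dh\le E_0(1-W_k)+C\delta^{\alpha/2}+\frac2\delta\int_{|h|>2^k}E_hW_k\,dh .$$
For $\delta=\exp(-c2^{k\alpha}/2)$, the right side is at most $C\exp(-c'2^{k\alpha})$ with $c'>0$. Hence $E_0\int\ell(-\kappa h)\pi(h)\,dh<\infty$ for every $\kappa$. This expectation is at least $R(\ell(\kappa\,\cdot))$. □

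The next observation goes back to Le Cam (1973).

**LEMMA A.2.** *Let $\theta\mapsto P(\cdot,\theta)$ be continuous in norm. If (A1) and (A2) hold at every $t\in\Theta$ with the same sequence $r_n$, then (A3) holds at almost every $t$.*

PROOF. Let $f_n(t,H)$ be the value of $\exp\{-\varphi_w^n(H)\}$ at the point $t$. These functions are bounded and converge pointwise, and hence locally in $L^1(dt)$, to a limit $f(t,H)$. We have $f_n(t,H+x)=f_n(t+x/r_n,H)$. Continuity of translation in $L^1$ therefore gives $f(t,H+x)=f(t,H)$ for almost every $t$. Take $x,H,w$ rational, and extend by continuity. □
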